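\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\menge}[2]{\big\{#1~\big|~#2\big\}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm d^2}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{{\rm\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Monotone and firmly nonexpansive subgradient projectors\\ and the infinity Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

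\begin{abstract}\noindent
The subgradient projector $G$ of a convex function is the standard inexpensive substitute for a projector. Unlike a projector, it need not be monotone or firmly nonexpansive. Bauschke, Wang, Wang and Xu decided when it is for twice differentiable functions of one variable, and they left the question open even for $|x_1|^p+|x_2|^p$.

We answer the question for every continuous convex function on a Hilbert space. The functions with a firmly nonexpansive subgradient projector correspond bijectively, through a multiplicative analogue of the Moreau envelope, to quasiconvex supersolutions of the infinity Laplace equation. Equivalently, the error bound constant of a halfspace is log-concave as the halfspace rotates. The same theorem characterizes monotonicity of $G$ and nonexpansiveness of $\Id-G$. We deduce that all three properties are stable under infimal convolution, that they force $f(Gx)\le cf(x)$ with sharp universal constants, and we solve the problem on $|x_1|^p+|x_2|^p$.
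\end{abstract}

\noindent\textbf{Keywords:} cocoercive operator, firmly nonexpansive mapping, infinity Laplacian, monotone operator, quasiconvex function, subgradient projector.

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\text{$X\neq\{0\}$ is a real Hilbert space}}
\end{equation}
and that
\begin{equation}\label{e:f}
\boxed{\text{$f\colon X\to[0,+\infty[$ is convex and continuous, with zero set $C\ne\varnothing$.}}
\end{equation}
Given a selection $s$ of $\partial f$, the \emph{subgradient projector} $G=G_f$ is
\begin{equation}
\boxed{Gx=x-\frac{f(x)}{\|s(x)\|^2}\,s(x)\ \text{ if $x\notin C$},\qquad Gx=x\ \text{ if $x\in C$.}}
\end{equation}
Nonnegativity costs nothing, because a convex function and its positive part have the same subgradient projectors. We also fix
\begin{equation}
\boxed{\mu\in[0,1],}
\end{equation}
and we call $G$ \emph{$\mu$-cocoercive} if
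\begin{equation}\label{e:coco}
(\forall x,y\in X)\quad \scal{x-y}{Gx-Gy}\ge\mu\|Gx-Gy\|^2 .
\end{equation}
For $\mu=0$, $\tfrac12$ and $1$ this says, respectively, that $G$ is monotone, that $\Id-G$ is nonexpansive, and that $G$ is firmly nonexpansive.

The operator $G$ goes back to Polyak \cite{Polyak}. It replaces the projector $P_C$ in feasibility algorithms \cite{BC,Cegielski}, and it is the iteration map of the Polyak step size \cite{He,OD}. It keeps the Fej\'er property of $P_C$, but in general it loses firm nonexpansiveness, on which much of fixed point and splitting theory rests; see \cite{DLR} for the effect on reflection methods. For gradients and proximity operators, the corresponding questions are settled by the theorems of Baillon--Haddad \cite{BH} and Moreau \cite{Moreau}.

Bauschke, Wang, Wang and Xu \cite{BWWX} began the study of \eqref{e:coco} for subgradient projectors. For twice differentiable $f$ on $\RR$, they proved that $G$ is always monotone, and that it is firmly nonexpansive exactly when $ff''\le(f')^2$ \cite[Proposition~8.2]{BWWX}. In the plane they found that monotonicity can fail. They asked for which $p$ the three properties above hold when $f=|x_1|^p+|x_2|^p$, and they treated six even values of $p$ by computer algebra \cite[Remark~10.2]{BWWX}. Further regularity properties of $G$ are studied in \cite{Pauwels}. The sequel \cite{BWWX2} treats nonconvex functions, the recognition of subgradient projectors, and the linear case. We know of no earlier characterization of \eqref{e:coco} for general $f$.

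\emph{We determine all functions $f$ whose subgradient projector is $\mu$-cocoercive, with no assumption on smoothness or dimension. They are exactly the functions}
\begin{equation}\label{e:intro}
f(x)=\sup_{\rho>0}\ \Big(\rho\inf_{\|y-x\|<\rho}\psi(y)\Big),
\end{equation}
\emph{where $\psi\ge0$ is lower semicontinuous and quasiconvex, has a zero, and satisfies $\psi\,\Delta_\infty\psi\le(2-\mu)\|\nabla\psi\|^4$ in the viscosity sense where it is positive. The function $\psi$ is unique.}

Here $\Delta_\infty\psi=\scal{\nabla^2\psi\,\nabla\psi}{\nabla\psi}$ is Aronsson's infinity Laplacian \cite{Aronsson,Jensen}. Formula \eqref{e:intro} plays the role of the Moreau envelope. A forward gradient step for the Moreau envelope of a function is a backward gradient step for that function; likewise, a forward Polyak step for $f$ is a backward Polyak step for $\psi$. We also obtain two equivalent tests that can be applied directly to $f$.

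Several tools are borrowed. The penalization arguments are of the kind used for viscosity solutions \cite{CIL}. Describing a quasiconvex function by its infima over halfspaces is standard quasiconvex duality \cite{PV}. Support functions of level sets and their Minkowski sums have been used for quasiconvex solutions of elliptic equations in \cite{LS}. Section~\ref{s:infty} is modelled on the comparison with cones of \cite{CEG}, with cones replaced by the polar angle, which is another classical solution of $\Delta_\infty u=0$.

Section~\ref{s:prelim} introduces cuts and potentials, and Section~\ref{s:main} states the main theorem. Its proof occupies Sections~\ref{s:curv}--\ref{s:infty}. Calculus rules follow in Section~\ref{s:calc} and sharp descent estimates in Section~\ref{s:decr}. The problem from \cite{BWWX} is solved in Section~\ref{s:lp}.

For convex analysis we rely on \cite{BC}. The open ball is $B(x,\rho)$, and $a\otimes a$ is the operator $\scal{a}{\cdot}a$. Dots denote derivatives with respect to $t$, and $(\sin\theta)/\theta$ is $1$ at $\theta=0$.

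\section{Preliminary results}\label{s:prelim}

The parameter $\mu$ enters through the increasing function
\begin{equation}
L(\alpha)=\int_1^\alpha t^{\mu-2}\,dt\quad(\alpha>0),\qquad L(0)=-\infty .
\end{equation}
For $\mu=0,\tfrac12,1$ we have $L(\alpha)=1-1/\alpha$, $\,2-2/\sqrt\alpha$, $\,\ln\alpha$, respectively.

A \emph{cut} is a continuous affine function $\ell\colon X\to\RR$ with $\|\nabla\ell\|=1$. Its \emph{strength} is
\begin{equation}
\lambda(\ell)=\lambda_f(\ell)=\max\menge{\alpha\ge0}{\alpha\ell\le f}.
\end{equation}
This is the best constant in the error bound $\alpha d_H\le f$ for the halfspace $H=\{\ell\le0\}$. A cut of positive strength is nonpositive on $C$. If $x\notin C$, then the \emph{tangent cut} $\scal{s(x)}{\cdot-Gx}/\|s(x)\|$ has strength $\|s(x)\|$.

Let $\ell_0,\ell_1$ be cuts whose gradients make an angle $\theta<\pi$. Their \emph{pencil} is
\begin{equation}
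\ell_t=\frac{\sin((1-t)\theta)}{\sin\theta}\,\ell_0+\frac{\sin(t\theta)}{\sin\theta}\,\ell_1\qquad(0\le t\le1),
\end{equation}
read as $(1-t)\ell_0+t\ell_1$ if $\theta=0$. Each $\ell_t$ is a cut. The halfspace $\{\ell_t\le0\}$ rotates at constant speed about the \emph{axis} $\{\ell_0=\ell_1=0\}$, or translates if $\theta=0$. With $n_t=\nabla\ell_t$, we have
\begin{equation}\label{e:pencil}
\ddot\ell_t=-\theta^2\ell_t,\qquad \dot n_t\perp n_t,\qquad\|\dot n_t\|=\theta .
\end{equation}
Every combination of $\ell_0$ and $\ell_1$ with positive coefficients is a positive multiple of some $\ell_t$. For the excluded angle, evaluation at a point of $C$ shows:
\begin{equation}\label{e:opposite}
\text{if $\theta=\pi$ and $\lambda(\ell_0),\lambda(\ell_1)>0$, then $\ell_0+\ell_1$ is a nonpositive constant.}
\end{equation}
A function $\kappa$ from the set of cuts to $[0,+\infty[$ is \emph{$L$-concave along pencils} if
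\begin{equation}\label{e:conc}
L(\kappa(\ell_t))\ge(1-t)L(\kappa(\ell_0))+tL(\kappa(\ell_1))\qquad(0\le t\le1)
\end{equation}
for every pencil with $\kappa(\ell_0),\kappa(\ell_1)>0$.

We identify the continuous affine function $\scal{a}{\cdot}-c$ with $(a,c)\in X\times\RR$.

\begin{fact}\label{f:FM}
Let $\mathcal A$ be a nonempty closed convex set of continuous affine functions that is stable under subtraction of positive constants. If $g=\sup\mathcal A$ is finite somewhere, then $\mathcal A$ contains every continuous affine minorant of $g$.
\end{fact}
\begin{proof}
The set $\mathcal A$ is the epigraph of a proper lower semicontinuous convex function whose conjugate is $g$. By the Fenchel--Moreau theorem, it is the epigraph of $g^*$.
\end{proof}

A \emph{potential} is a lower semicontinuous quasiconvex function $\psi\colon X\to[0,+\infty[$ that has a zero. For a potential $\psi$, a point $x$ and a cut $\ell$, set
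\begin{equation}
(E\psi)(x)=\sup_{\rho>0}\Big(\rho\inf_{B(x,\rho)}\psi\Big)
\qquad\text{and}\qquad
\kappa_\psi(\ell)=\inf_{\{\ell>0\}}\psi .
\end{equation}

\begin{lemma}\label{l:pot}
Let $\psi$ be a potential, let $x\in X$, and let $\rho>0$. Then the following hold:
\begin{enumerate}
\item\label{l:pot1} $\inf_{B(x,\rho)}\psi=\sup\menge{\kappa_\psi(\ell)}{\ell(x)\ge\rho}$ and $\psi(x)=\sup\menge{\kappa_\psi(\ell)}{\ell(x)>0}$.
\item\label{l:pot2} $E\psi=\sup_\ell\kappa_\psi(\ell)\ell^+$.
\item\label{l:pot3} $E\psi$ is finite, convex and continuous, and it has the same zeros as $\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:pot1}: The inequalities ``$\ge$'' are clear. Let $0\le\alpha<\psi(x)$, let $z$ be the projection of $x$ onto the nonempty closed convex set $\{\psi\le\alpha\}$, and set $\ell=\scal{x-z}{\cdot-z}/\|x-z\|$. Then $\kappa_\psi(\ell)\ge\alpha$ and $\ell(x)=\|x-z\|>0$. If $\alpha<\inf_{B(x,\rho)}\psi$, then moreover $\ell(x)\ge\rho$.

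\ref{l:pot2}: This follows from \ref{l:pot1}.

\ref{l:pot3}: We have $0\le E\psi\le\psi\, d_{\{\psi=0\}}$. By \ref{l:pot2}, $E\psi$ is convex and lower semicontinuous; being finite, it is continuous. It is positive wherever $\psi$ is, by \ref{l:pot1} and \ref{l:pot2}.
\end{proof}

A lower semicontinuous real function $u$ on an open subset of $X$ is \emph{$\infty$-superharmonic} if $\Delta_\infty\varphi(x)\le0$ whenever $\varphi$ is $C^2$ near $x$ and $u-\varphi$ has a local minimum at $x$. Finally, the \emph{second subderivative} \cite[Chapter~13]{RW} of $f$ at $x$ for $x^*\in\partial f(x)$ is
\begin{equation}
\dd f(x|x^*)(k)=\liminf_{\sigma\downarrow0,\ k'\to k}\frac{f(x+\sigma k')-f(x)-\sigma\scal{x^*}{k'}}{\sigma^2/2},
\end{equation}
where $k'\to k$ in norm. It equals $\scal{\nabla^2f(x)k}{k}$ if $f$ is twice Fr\'echet differentiable at $x$.

\section{The characterization}\label{s:main}

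\begin{theorem}[main result]\label{t:main}
The following are equivalent:
\begin{enumerate}
\item\label{m1} $G$ is $\mu$-cocoercive.
\item\label{m2} For all $x\notin C$, $x^*\in\partial f(x)$, $h\perp x^*$ and $\xi\in\RR$,
\begin{equation}\label{e:curv}
f(x)\;\dd f(x|x^*)\Big(h+\mu\xi\frac{x^*}{\|x^*\|}\Big)\le\|x^*\|^2\big(\|h\|^2+\mu\xi^2\big).
\end{equation}
\item\label{m3} The strength $\lambda$ is $L$-concave along pencils.
\item\label{m4} $f=E\psi$ for a potential $\psi$ such that $u=L\circ\psi$ satisfies
\begin{equation}\label{e:mean}
(\forall x\in X)(\forall\rho>0)(\forall y\in B(x,\rho))\quad u(y)+\inf_{B(x,\rho)}u\le2u(x).
\end{equation}
\item\label{m5} $f=E\psi$ for a potential $\psi$ such that $L\circ\psi$ is $\infty$-superharmonic on $X\smallsetminus C$.
\end{enumerate}
In particular, \ref{m1} does not depend on the selection $s$. The potential in \ref{m4} and \ref{m5} is unique, and it is given by
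\begin{equation}\label{e:psi}
\psi(x)=\sup\menge{\lambda(\ell)}{\text{$\ell$ is a cut and $\ell(x)>0$}}.
\end{equation}
\end{theorem}

By the chain rule, the condition in \ref{m5} is the differential inequality stated after \eqref{e:intro}. Two consequences are immediate; the first also uses Lemma~\ref{l:pot}\ref{l:pot3}.

\begin{corollary}[parametrization]
The map $E$ is a bijection from the potentials $\psi$ for which $\ln\psi$ is $\infty$-superharmonic on $\{\psi>0\}$ onto the functions \eqref{e:f} for which $G$ is firmly nonexpansive. Replacing $\ln\psi$ by $-1/\sqrt\psi$ gives the functions for which $\Id-G$ is nonexpansive. Replacing it by $-1/\psi$ gives those for which $G$ is monotone.
\end{corollary}

\begin{corollary}[smooth case]\label{c:smooth}
Suppose that $f$ is twice Fr\'echet differentiable on $X\smallsetminus C$. If $\mu>0$, then $G$ is $\mu$-cocoercive if and only if
\begin{equation}
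f\,\nabla^2f\preceq\|\nabla f\|^2\Id+\big(\tfrac1\mu-1\big)\nabla f\otimes\nabla f\quad\text{on $X\smallsetminus C$.}
\end{equation}
Moreover, $G$ is monotone if and only if $f(x)\scal{\nabla^2f(x)h}{h}\le\|\nabla f(x)\|^2\|h\|^2$ whenever $x\notin C$ and $h\perp\nabla f(x)$.
\end{corollary}

\begin{example}
Let $\mu=1$. If $\ln\psi$ is a nondecreasing concave function of $d_C$ outside $C$, and $\psi=0$ on $C$, then \eqref{e:mean} holds. The potential equal to $1$ outside $C$ gives $f=d_C$ and $G=P_C$. For $p>1$, the potential $p^p(p-1)^{1-p}d_C^{p-1}$ gives $f=d_C^p$. The potential $\min\{2\|\cdot\|,1\}$ gives the Huber function of \cite[Example~4.2]{BWWX}.
\end{example}

\begin{example}[convex rings]
Let $C$ be a convex body inside a bounded open convex set $\Omega\subseteq\RR^N$. Let $v$ be the continuous function that is $0$ on $C$, is $1$ outside $\Omega$, and solves $\Delta_\infty v=0$ in between in the viscosity sense. It is the uniform limit, as $p\to+\infty$, of the corresponding $p$-harmonic functions \cite{Jensen}. These are quasiconvex \cite{Lewis}, and hence so is $v$. A test function touching $v$ from below outside $\Omega$ has zero gradient there, so $v$ is $\infty$-superharmonic on $\RR^N\smallsetminus C$. Set $\psi=e^v$ outside $C$ and $\psi=0$ on $C$. Then the subgradient projector of $E\psi$ is firmly nonexpansive.
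\end{example}

\section{Cocoercivity of $G$ vs curvature of $f$}\label{s:curv}

When $\mu>0$, the point is that the derivative of the inversion $a\mapsto a/\|a\|^2$ is a multiple of a reflection. When $\mu=0$, the function $f$ may have kinks, and we first show that they occur only in the normal direction.

\begin{lemma}\label{l:mono}
Suppose that $G$ is monotone. For $x\notin C$, set $n(x)=s(x)/\|s(x)\|$ and let $B_x$ be the closed ball with diameter $[x,Gx]$. Then the following hold for all $x,y\notin C$:
\begin{enumerate}
\item\label{l:mono1} $f\le f(x)$ on $B_x$.
\item\label{l:mono2} Every element of $\partial f(x)$ is a positive multiple of $n(x)$, and $n$ is continuous at $x$.
\item\label{l:mono3} If $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$, then
\begin{equation}\label{e:allsel}
\scal{y-x}{\frac{f(y)}{\|y^*\|^2}y^*-\frac{f(x)}{\|x^*\|^2}x^*}\le\|y-x\|^2 .
\end{equation}
\end{enumerate}
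\end{lemma}
\begin{proof}
\ref{l:mono1}: Let $z\in B_x\smallsetminus C$. Monotonicity gives $\scal{z-x}{z-Gz}\le\scal{z-x}{z-Gx}\le0$. Hence $f(z)\le f(x)+\scal{s(z)}{z-x}\le f(x)$.

\ref{l:mono2}: Let $x^*\in\partial f(x)$ and $e=x^*/\|x^*\|$. For $z\notin C$ put $r(z)=f(z)/\|s(z)\|$. The point $z+\tfrac12r(z)(e-n(z))$ lies in $B_z$, so \ref{l:mono1} yields
\[
f(z)\ge f(x)+\scal{x^*}{z-x}+\tfrac12r(z)\|x^*\|\big(1-\scal{e}{n(z)}\big).
\]
Taking $z=x$ gives $e=n(x)$. Since $\partial f$ is locally bounded, $r$ is bounded away from $0$ near $x$. Thus $n(z)\to e$ as $z\to x$.

\ref{l:mono3}: Write $n=n(x)$. By \ref{l:mono2}, $\partial f(x)=[\alpha_-,\alpha_+]n$, where $\alpha_\pm>0$ are the one-sided derivatives of $t\mapsto f(x+tn)$ at $0$. As $t\to0^\pm$, we have $\scal{s(x+tn)}{n}\to\alpha_\pm$, and hence $s(x+tn)\to\alpha_\pm n$ by \ref{l:mono2}. So $f(x)x^*/\|x^*\|^2$ is a convex combination of two limits of $z-Gz$ with $z\to x$. The same holds at $y$. For the selection $s$, \eqref{e:allsel} is the monotonicity of $G$, and it passes to limits and convex combinations.
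\end{proof}

\begin{proposition}\label{p:12}
If $G$ is $\mu$-cocoercive, then Theorem~\ref{t:main}\ref{m2} holds.
\end{proposition}
\begin{proof}
Fix $x\notin C$ and $x^*\in\partial f(x)$, and write $x^*=\alpha n$ with $\alpha=\|x^*\|$.

\emph{Case 1: $\mu>0$.} Then $G$ is Lipschitz, so $s\colon y\mapsto f(y)(y-Gy)/\|y-Gy\|^2$ is locally Lipschitz outside $C$. Hence $f$ is Fr\'echet differentiable there and $s=\nabla f$ (see \cite[Fact~5.4]{BWWX}). Set $\tau=f(x)/\alpha^2$, $R=\Id-2n\otimes n$ and $k=h+\mu\xi n$. The quotients $e_t=(s(x+tk)-s(x))/t$ are bounded as $t\downarrow0$. The derivative of $a\mapsto a/\|a\|^2$ at $x^*$ is $R/\alpha^2$, and $Rh=h$. Therefore
\[
g_t:=\frac{G(x+tk)-Gx}{t}=k-\scal{n}{k}n-\tau Re_t+o(1)=R(h-\tau e_t)+o(1).
\]
By \eqref{e:coco}, $\|2\mu g_t-k\|\le\|k\|$. Since $R$ is an isometry, Cauchy--Schwarz gives
\[
2\mu\scal{g_t}{Rk}\ge\scal{k}{Rk}-\|k\|^2=-2\mu^2\xi^2 .
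\]
This says that $\tau\scal{e_t}{k}\le\|h\|^2+\mu\xi^2+o(1)$. Now \eqref{e:curv} follows from
$f(x+\sigma k)-f(x)-\sigma\scal{x^*}{k}=\int_0^\sigma t\scal{e_t}{k}\,dt$.

\emph{Case 2: $\mu=0$.} We may assume that $\|h\|=1$. Let $0<\ve<\alpha$ and set
\[
m(t)=\min_{\eta\in\RR}\big(f(x+th+\eta n)-f(x)-\alpha\eta+\ve|\eta|\big).
\]
The expression in parentheses is at least $\ve|\eta|$, so the minimum is attained at some $\eta_t$. The function $m$ is convex and $m(0)=0$. The distance from $x+th$ to $B_x$ is $O(t^2)$ and $f$ is locally Lipschitz. Hence Lemma~\ref{l:mono}\ref{l:mono1} gives $m(t)=O(t^2)$, and so $\eta_t=O(t^2)$. Put $y_t=x+th+\eta_tn$.

For almost every small $t>0$, the derivative $m'(t)$ exists. The sum and chain rules then provide $y_t^*\in\partial f(y_t)$ such that, with $\beta_t=\scal{y_t^*}{n}$,
\[
\scal{y_t^*}{h}=m'(t),\qquad|\alpha-\beta_t|\le\ve,\qquad\eta_t(\alpha-\beta_t)\ge0 .
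\]
By Lemma~\ref{l:mono}\ref{l:mono2}, $\|y_t^*\|=\beta_t+o(1)$. Thus \eqref{e:allsel} becomes
\[
\frac{f(y_t)}{\|y_t^*\|^2}\,t\,m'(t)+f(x)\,\eta_t\Big(\frac1{\beta_t}-\frac1\alpha\Big)\le t^2+o(t^2).
\]
The second term on the left is nonnegative. Hence $f(x)m'(t)\le((\alpha+\ve)^2+o(1))t$, and integration gives $f(x)m(t)\le((\alpha+\ve)^2+o(1))t^2/2$. Since $(y_t-x)/t\to h$ and $f(y_t)-f(x)-\scal{x^*}{y_t-x}\le m(t)$, we obtain $f(x)\,\dd f(x|x^*)(h)\le(\alpha+\ve)^2$. Let $\ve\downarrow0$.
\end{proof}

\section{Cocoercivity of $G$ vs rotation of cuts}\label{s:rot}

We pass from the local condition to the global one by a maximum principle. The supremum involved may be approached near $C$ or at infinity, so the penalty is adapted to the size of $f$.

\begin{proposition}\label{p:23}
If Theorem~\ref{t:main}\ref{m2} holds, then $\lambda$ is $L$-concave along pencils.
\end{proposition}
\begin{proof}
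Take a pencil with $\lambda(\ell_0),\lambda(\ell_1)>0$, let $\delta>0$, and define $a_t>0$ by
\[
L(a_t)=(1-t)L(\lambda(\ell_0))+tL(\lambda(\ell_1))-\delta t(1-t).
\]
Set $c_t=\dot a_t/a_t$. Differentiating twice, we find $\delta'>0$ such that
\begin{equation}\label{e:adot}
\ddot a_t/a_t=(2-\mu)c_t^2+2\delta a_t^{1-\mu}\ge(2-\mu)c_t^2+\delta'\qquad(0\le t\le1).
\end{equation}
Each $\ell_t$ is a combination of $\ell_0,\ell_1$ with bounded nonnegative coefficients. So there is a smallest constant $M<+\infty$ such that $a_t\ell_t\le Mf$ for all $t$. It suffices to show that $M\le1$, because \eqref{e:conc} then follows as $\delta\downarrow0$. Suppose that $M>1$.

\emph{Step 1: a contact point.} Let $0<\ve<M-1$. The constants in $O(\cdot)$ below do not depend on $\ve$. Choose $t'$ and $x'\notin C$ with $a_{t'}\ell_{t'}(x')\ge Mf(x')/(1+\ve)$, and set
\[
\rho=f(x'),\qquad q=\frac{\ve}{2\rho}\|\cdot-x'\|^2,\qquad m=\sup_{t\in[0,1],\,y\in X}\frac{a_t\ell_t(y)}{f(y)+q(y)} .
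\]
Then $1<M/(1+\ve)\le m\le M$. Maximizing sequences are bounded, the numerator is weakly sequentially continuous, and the denominator is positive and weakly lower semicontinuous. Hence the supremum is attained, say at $(t,x)$. Since $m>1$, we have $0<t<1$ and $r:=\ell_t(x)>0$; in particular, $x\notin C$.

From $m(f(x)+q(x))\le Mf(x)$ we get $q(x)\le\ve f(x)$, that is, $\|x-x'\|^2\le2\rho f(x)$. Consequently,
\[
f(x)\le a_tr\le M\rho+a_t\|x-x'\|\le M\rho+a_t\sqrt{2\rho f(x)} .
\]
So $f(x)$, $r$ and $\|x-x'\|$ are all $O(\rho)$. Put $b=a_t/m$, which is bounded above and away from $0$ independently of $\ve$. Then
\begin{equation}\label{e:small}
f(x)=br\,(1+O(\ve)),\qquad\nabla q(x)=O(\ve),\qquad r\,\nabla^2q=O(\ve).
\end{equation}

\emph{Step 2: second-order comparison.} The function $\Phi(\tau,y)=a_\tau\ell_\tau(y)/m-q(y)$ satisfies $\Phi(\tau,y)\le f(y)$, with equality at $(t,x)$. Writing $c=c_t$, we deduce that
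\[
\dot\ell_t(x)=-cr\qquad\text{and}\qquad x^*:=bn_t-\nabla q(x)\in\partial f(x).
\]
Set $\omega=\theta^2+\mu c^2$. By \eqref{e:pencil} and \eqref{e:adot}, at $(t,x)$ we have
\[
\partial_\tau^2\Phi=br\big(\ddot a_t/a_t-2c^2-\theta^2\big)\ge br(\delta'-\omega),
\qquad
\partial_\tau\nabla_y\Phi=b(cn_t+\dot n_t).
\]
Let $n=x^*/\|x^*\|$, let $h$ be the component of $\dot n_t$ orthogonal to $n$, and set $k=r(h+\mu cn)$. By \eqref{e:small}, $n=n_t+O(\ve)$ and $h=\dot n_t+O(\ve)$. Hence $\scal{cn_t+\dot n_t}{k}=r(\omega+O(\ve))$. Expanding the right side of $f(x+\sigma k')\ge\Phi(t+\sigma,x+\sigma k')$ to second order gives
\[
\dd f(x|x^*)(k)\ge\partial_\tau^2\Phi+2\scal{\partial_\tau\nabla_y\Phi}{k}-\scal{\nabla^2q\,k}{k}\ge br\big(\omega+\delta'+O(\ve)\big).
\]
However, \eqref{e:curv} and \eqref{e:small} give
\[
\dd f(x|x^*)(k)\le\frac{\|x^*\|^2}{f(x)}\,r^2\big(\|h\|^2+\mu c^2\big)=br\big(\omega+O(\ve)\big).
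\]
These two estimates are incompatible for small $\ve$.
\end{proof}

The way back to $G$ uses the following inequality, which locates $Gx$ relative to every cut of positive strength.

\begin{lemma}\label{l:two}
Suppose that $\lambda$ is $L$-concave along pencils. Let $x\notin C$, let $\ell$ be a cut with $\lambda(\ell)\ge\beta>0$, and let $\theta\in[0,\pi]$ be the angle between $s(x)$ and $\nabla\ell$. Then
\begin{equation}\label{e:two}
\ell(Gx)\le-\frac{\sin\theta}{\theta}\,\|x-Gx\|\;L\Big(\frac{\beta}{\|s(x)\|}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Set $\alpha=\|s(x)\|$ and $r=\|x-Gx\|$. Let $\ell_0$ be the tangent cut at $x$, so that $\ell_0(Gx)=0$ and $\ell_0(x)=r$, and let $\ell_1=\ell$. If $\theta=\pi$, use \eqref{e:opposite}. Otherwise define $a_t$ by $L(a_t)=(1-t)L(\alpha)+tL(\beta)$. Then $\dot a_0/a_0=L(\beta/\alpha)$. By hypothesis $a_t\ell_t(x)\le f(x)$, with equality at $t=0$. Taking the right derivative at $0$ yields
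\[
rL(\beta/\alpha)+\frac{\theta}{\sin\theta}\big(\ell(x)-r\cos\theta\big)\le0 .
\]
Finally, $\ell(x)-r\cos\theta=\ell(Gx)$.
\end{proof}

\begin{proposition}\label{p:31}
If $\lambda$ is $L$-concave along pencils, then $G$ is $\mu$-cocoercive.
\end{proposition}
\begin{proof}
If $y\in C$, then $\scal{x-Gx}{Gx-y}\ge0$, which gives \eqref{e:coco}. So let $x,y\notin C$, labelled so that $\alpha=\|s(x)\|\le\|s(y)\|=\beta$. Write $x-Gx=r_xn_x$ and $y-Gy=r_yn_y$, where $r_x,r_y>0$ and $n_x,n_y$ are unit vectors at an angle $\theta$. Set
\[
e=Gy-Gx,\qquad\xi=\scal{n_x}{e},\qquad\eta=\scal{n_y}{e},\qquad\gamma=(\sin\theta)/\theta .
\]
Then \eqref{e:coco} reads
\begin{equation}\label{e:goal}
r_x\xi-r_y\eta\le(1-\mu)\|e\|^2 .
\end{equation}
Apply Lemma~\ref{l:two} at each of the two points, with the tangent cut at the other. We obtain
\[
\eta\ge\gamma r_xA\quad\text{and}\quad\xi\le\gamma r_yA',\qquad\text{where $A=L(\beta/\alpha)\ge0$ and $A'=-L(\alpha/\beta)\ge0$.}
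\]
If $\xi\le0$, then \eqref{e:goal} is clear. Otherwise $\gamma$, $A'$, $A$ and $\eta$ are all positive. A direct computation shows that $1/A-1/A'=1-\mu$. Thus
\[
r_x\xi-r_y\eta=\xi\eta\Big(\frac{r_x}{\eta}-\frac{r_y}{\xi}\Big)\le(1-\mu)\frac{\xi\eta}{\gamma}.
\]
Now $\xi\eta\le\tfrac14(\xi+\eta)^2\le\cos^2(\theta/2)\|e\|^2$, and $\cos^2(\theta/2)\le\gamma$ because $\theta/2\le\tan(\theta/2)$. This proves \eqref{e:goal}.
\end{proof}

\section{$G$ and the infinity Laplacian}\label{s:infty}

\begin{proposition}\label{p:34}
Suppose that $\lambda$ is $L$-concave along pencils, and define $\psi$ by \eqref{e:psi}. Then $\psi$ is a potential, $\kappa_\psi=\lambda$, $E\psi=f$, and $u=L\circ\psi$ satisfies \eqref{e:mean}.
\end{proposition}
\begin{proof}
If $\ell(x)>0$, then $\rho\lambda(\ell)\le f(x+\rho\nabla\ell)$ for all $\rho>0$. Since $f$ is locally bounded, $\psi$ is finite. Its sublevel sets are intersections of closed halfspaces, and it vanishes on $C$. So $\psi$ is a potential, and clearly $\kappa_\psi\ge\lambda$.

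For $\alpha>0$, let $\mathcal K_\alpha$ be the set of continuous affine functions $A$ such that $\alpha A\le\|\nabla A\|f$. It is a closed cone, stable under subtraction of positive constants. It consists of the nonpositive constants and the positive multiples of cuts of strength at least $\alpha$. By \eqref{e:conc} and \eqref{e:opposite}, it is convex. Its supremum is the indicator function of the closed convex set
\begin{equation}\label{e:D}
D_\alpha=\bigcap_{\lambda(\ell)\ge\alpha}\{\ell\le0\},\qquad\text{and}\qquad C\subseteq D_\alpha\subseteq\{\psi\le\alpha\}.
\end{equation}
If $\kappa_\psi(\ell)>\alpha$, then $\ell\le0$ on $D_\alpha$, and so $\ell\in\mathcal K_\alpha$ by Fact~\ref{f:FM}. Hence $\kappa_\psi=\lambda$. Lemma~\ref{l:pot}\ref{l:pot2} now gives $E\psi=\sup_\ell\lambda(\ell)\ell^+=f$.

Let $y\in B(x,\rho)$. To prove \eqref{e:mean}, we may assume that $\inf_{B(x,\rho)}\psi>0$. Let $\ell_0,\ell_1$ be cuts of positive strength with $\ell_0(x)\ge\rho$ and $\ell_1(y)>0$. Then $(\ell_0+\ell_1)(x)>0$. By \eqref{e:opposite} their pencil is defined, and $\ell_{1/2}(x)>0$. Therefore
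\[
2u(x)\ge2L(\lambda(\ell_{1/2}))\ge L(\lambda(\ell_0))+L(\lambda(\ell_1)).
\]
Take the supremum over $\ell_0$ and $\ell_1$, using Lemma~\ref{l:pot}\ref{l:pot1}.
\end{proof}

The next lemma is the usual passage from a mean value inequality to a differential one.

\begin{lemma}\label{l:45}
Let $\psi$ be a potential such that $u=L\circ\psi$ satisfies \eqref{e:mean}. Then $u$ is $\infty$-superharmonic on $\{\psi>0\}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be $C^2$, with $\varphi\le u$ near $x$, $\varphi(x)=u(x)$ and $\nabla\varphi(x)\ne0$. For small $\rho>0$, choose $y_\rho\in B(x,\rho)$ with $\varphi(y_\rho)\le\inf_{B(x,\rho)}\varphi+\rho^3$. Then $(y_\rho-x)/\rho\to-\nabla\varphi(x)/\|\nabla\varphi(x)\|$. By \eqref{e:mean}, $\varphi(2x-y_\rho)+\varphi(y_\rho)-2\varphi(x)\le\rho^3$. Dividing by $\rho^2$ and letting $\rho\downarrow0$ gives $\Delta_\infty\varphi(x)\le0$.
\end{proof}

For the converse, we compare $u$ with the polar angle about the axis of a pencil.

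\begin{lemma}\label{l:angle}
Let $\psi$ be a potential such that $u=L\circ\psi$ is $\infty$-superharmonic on $\{\psi>0\}$. Then $\kappa_\psi$ is $L$-concave along pencils.
\end{lemma}
\begin{proof}
Take a pencil and real numbers $\tau_0,\tau_1$ such that $u\ge\tau_i$ on $\{\ell_i>0\}$. We must show that $u\ge(1-t)\tau_0+t\tau_1$ on $\{\ell_t>0\}$. This is clear if $\tau_0=\tau_1$, so by symmetry assume that $\tau_0<\tau_1$. Replacing $\ell_i$ by $\ell_i-\eta$ and letting $\eta\downarrow0$ at the end, we may assume that $u\ge\tau_i$ on $\{\ell_i\ge0\}$. Let $0<\delta<\tau_1-\tau_0$ and set
\[
w(t)=(1-t)\tau_0+t\tau_1-\delta t(1-t),\qquad W=\{\ell_0>0\ge\ell_1\}.
\]
Then $w'>0$ on $[0,1]$ and $w''=2\delta$. For $y\in W$, let $T(y)\in\,]0,1]$ be the unique zero of $t\mapsto\ell_t(y)$. If $\ell_t(y)>0$, then either $\ell_1(y)>0$, or $y\in W$ and $T(y)>t$. As $\delta$ is arbitrary, it suffices to show that $u\ge w\circ T$ on $W$.

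If $\theta=0$, then $T$ is affine and nonconstant. If $\theta>0$, then $\theta T$ is the polar angle about the axis, and $1/\|\nabla T\|$ is $\theta$ times the distance to the axis. In both cases,
\begin{equation}\label{e:T}
\Delta_\infty T=0,\qquad\|\nabla^2T\|=\theta\|\nabla T\|^2,\qquad\text{$1/\|\nabla T\|$ is $\theta$-Lipschitz.}
\end{equation}
Suppose that $m=\inf_W(u-w\circ T)<0$, and note that $m\ge\tau_0-\tau_1$. Let $0<\ve<1/\pi$ satisfy $\ve^3<|m|/2$. Choose $x'\in W$ with $(u-w\circ T)(x')<m+\ve^3$, and set
\[
\rho=1/\|\nabla T(x')\|,\qquad\varphi=w\circ T-\ve\rho^{-2}\|\cdot-x'\|^2 .
\]
Define $t_*\in\,]0,1[$ by $w(t_*)=\tau_0+|m|/2$. Every $y\in W$ with $(u-\varphi)(y)\le m+\ve^3$ satisfies $\|y-x'\|\le\ve\rho$ and $T(y)\ge t_*$. Hence it lies in
\[
Q=\menge{y\in X}{\ell_{t_*}(y)\ge0\ge\ell_1(y),\ \|y-x'\|\le\ve\rho}.
\]
The set $Q$ is weakly compact and misses the axis, so $Q\subseteq W$. On $Q$, the function $T$ is weakly continuous because it is a continuous function of $(\ell_0,\ell_1)$, and $u$ is weakly lower semicontinuous by quasiconvexity. Thus $u-\varphi$ attains its minimum over $W$ at some $x\in Q$. Since $u(x)<w(T(x))\le\tau_1$, we have $\ell_1(x)<0$. So $x$ is interior to $W$, and therefore $\Delta_\infty\varphi(x)\le0$.

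On the other hand, \eqref{e:T} gives $\rho\|\nabla T(x)\|=1+O(\ve)$. At $x$ we have
\[
\rho\nabla\varphi=w'(T)\,\rho\nabla T+O(\ve),\qquad
\rho^2\nabla^2\varphi=2\delta\rho^2\,\nabla T\otimes\nabla T+w'(T)\,\rho^2\nabla^2T+O(\ve).
\]
Using \eqref{e:T} again, we obtain $\rho^4\Delta_\infty\varphi(x)=2\delta\,w'(T(x))^2+O(\ve)$. This is positive for small $\ve$, a contradiction.
\end{proof}

\begin{lemma}\label{l:unique}
Let $\psi$ be a potential such that $E\psi=f$ and $\kappa_\psi$ is $L$-concave along pencils. Then $\kappa_\psi=\lambda$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:pot}\ref{l:pot2} gives $\kappa_\psi\le\lambda$. Let $\mathcal A$ be the set of continuous affine $A\le f$ such that $\psi\ge\|\nabla A\|$ on $\{A>0\}$. It is closed and stable under subtraction of positive constants. It consists of the nonpositive constants and the functions $\alpha\ell$ with $0<\alpha\le\kappa_\psi(\ell)$, and its supremum is $f$. By Fact~\ref{f:FM}, it remains to show that $\mathcal A$ is convex. Since $\mathcal A$ is closed, it is enough to find a point of $\mathcal A$ strictly between any two of its points.

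If one of the two is constant, take the midpoint. Otherwise they are $\alpha_0\ell_0$ and $\alpha_1\ell_1$. Let $\gamma$ be the harmonic mean of $\alpha_0,\alpha_1$, and take $A=\gamma(\ell_0+\ell_1)/2$. If $\theta=\pi$, then $A\in\mathcal A$ by \eqref{e:opposite}. If $\theta<\pi$, then $A=\gamma\cos(\theta/2)\,\ell_{1/2}$. By \eqref{e:conc}, $\kappa_\psi(\ell_{1/2})$ is at least the power mean of $\alpha_0,\alpha_1$ of order $\mu-1\ge-1$, and hence at least $\gamma$. So again $A\in\mathcal A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
``\ref{m1}$\Rightarrow$\ref{m2}$\Rightarrow$\ref{m3}$\Rightarrow$\ref{m1}'': Propositions~\ref{p:12}, \ref{p:23} and \ref{p:31}.
``\ref{m3}$\Rightarrow$\ref{m4}'': Proposition~\ref{p:34}.
``\ref{m4}$\Rightarrow$\ref{m5}'': Lemmas~\ref{l:45} and \ref{l:pot}\ref{l:pot3}.
``\ref{m5}$\Rightarrow$\ref{m3}'': Lemmas~\ref{l:angle} and \ref{l:unique}.
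These lemmas also show that every potential as in \ref{m4} or \ref{m5} satisfies $\kappa_\psi=\lambda$. Then \eqref{e:psi} follows from Lemma~\ref{l:pot}\ref{l:pot1}.
\end{proof}

We can now make the analogy with the proximity operator precise.

\begin{corollary}[$G$ as a backward step]
Suppose that $G$ is monotone, and let $\psi$ be given by \eqref{e:psi}. Let $x\notin C$, and set $z=Gx$ and $\alpha=\|s(x)\|$. Then the following hold:
\begin{enumerate}
\item\label{b1} $z$ is the projection of $x$ onto the set $D_\alpha$ of \eqref{e:D}.
\item\label{b2} If $\psi$ is Fr\'echet differentiable at $z$ and $\nabla\psi(z)\ne0$, then
$\displaystyle z=x-\frac{\psi(z)}{\|\nabla\psi(z)\|^2}\nabla\psi(z)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\mu=0$, and write $x-z=rn$ with $r>0$ and $\|n\|=1$.

\ref{b1}: By \eqref{e:two}, $z\in D_\alpha$. The tangent cut shows that $D_\alpha\subseteq\{\scal{n}{\cdot-z}\le0\}$.

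\ref{b2}: We have $\psi(z)\le\alpha$, and $\psi\ge\alpha$ on $\{\scal{n}{\cdot-z}>0\}$. Hence $\psi(z)=\alpha$ and $\nabla\psi(z)=\gamma n$ with $\gamma>0$. For small $\sigma\ne0$, choose a cut $\ell$ with $\ell(z+\sigma n)>0$ and
\[
\lambda(\ell)\ge\beta:=\psi(z+\sigma n)-\sigma^2=\alpha+\gamma\sigma+o(\sigma).
\]
Since $\ell$ is also positive at $z+\sigma n+|\sigma|(\nabla\ell-n)$, we have $\psi\ge\beta$ at that point. Differentiability then forces $\nabla\ell\to n$ as $\sigma\to0$. Now \eqref{e:two} gives $r\gamma\sigma/\alpha\le\sigma+o(\sigma)$ for both signs of $\sigma$. Thus $r=\alpha/\gamma$.
\end{proof}

\begin{remark}
Inequality \eqref{e:mean} is the supersolution form of the midrange equation that appears in harmonious extension \cite{LA} and tug-of-war \cite{PSSW}. For a general $\infty$-superharmonic $u$ in $\RR^N$, Armstrong and Smart \cite{AS} proved it at radius $\rho$ for the auxiliary function $x\mapsto\inf_{B(x,\rho)}u$. Theorem~\ref{t:main} shows that, in the present quasiconvex setting, it holds for $u$ itself at every radius.
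\end{remark}

\section{Calculus}\label{s:calc}

Let $\mathcal F_\mu$ be the class of functions \eqref{e:f} whose subgradient projector is $\mu$-cocoercive. It is stable under neither sums nor maxima, as $|x_1|+|x_2|=\max\{|x_1+x_2|,|x_1-x_2|\}$ shows \cite[Example~9.5]{BWWX}. However, it is stable under the two conjugate operations.

\begin{proposition}[calculus]
The following hold:
\begin{enumerate}
\item\label{c1} If $f_1,f_2\in\mathcal F_\mu$, then $f_1\,\Box\,f_2\in\mathcal F_\mu$. In particular, $\mathcal F_\mu$ is stable under Moreau envelopes.
\item\label{c2} If $(f_i)_{i\in I}$ is a nonempty family in $\mathcal F_\mu$, then the closed convex hull of $\inf_if_i$ belongs to $\mathcal F_\mu$.
\item\label{c3} If $f$ is Lipschitz, then $f$ has a least majorant in $\mathcal F_\mu$, and the zero set of this majorant is $C$.
\item\label{c4} If $\dim X\ge2$, then $f\in\mathcal F_\mu$ if and only if, for every two-dimensional subspace $Y$, the function $Y\to\RR\colon y\mapsto\inf f(y+Y^\perp)$ has a $\mu$-cocoercive subgradient projector.
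\item\label{c5} Let $K\ge1$. Then $G$ is $K$-Lipschitz if and only if $f^{K+1}\in\mathcal F_{(K+1)/(2K)}$. Thus Theorem~\ref{t:main} also describes all nonexpansive and all Lipschitz subgradient projectors.
\end{enumerate}
\end{proposition}
\begin{proof}
The functions constructed in \ref{c1}, \ref{c2} and \ref{c4} are convex, nonnegative and locally bounded, and each has a zero. So Theorem~\ref{t:main}\ref{m3} applies to them.

\ref{c1}: Let $\alpha>0$. Since $(f_1\,\Box\,f_2)^*=f_1^*+f_2^*$, the cut $\scal{n}{\cdot}-c$ has strength at least $\alpha$ for $f_1\,\Box\,f_2$ exactly when $c=c_1+c_2$, where $\scal{n}{\cdot}-c_j$ has strength at least $\alpha$ for $f_j$. Split both ends of a pencil in this way. The two resulting pencils have the same gradients $n_t$, and their constant terms add up to that of $\ell_t$. Now apply \eqref{e:conc} to each. For the last assertion, $\tfrac12\|\cdot\|^2$ has subgradient projector $\tfrac12\Id$.

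\ref{c2}: The strength of this function is $\inf_i\lambda_{f_i}$, and \eqref{e:conc} is stable under infima.

\ref{c3}: If $K>0$ is a Lipschitz constant of $f$, then $f\le Kd_C\in\mathcal F_\mu$. Apply \ref{c2} to the family of all majorants of $f$ in $\mathcal F_\mu$.

\ref{c4}: The gradients of a pencil lie in such a subspace $Y$. A cut with gradient in $Y$ has the same strength for $f$ as its restriction to $Y$ has for the marginal function.

\ref{c5}: We have $G_{f^{K+1}}=(G+K\Id)/(K+1)$ by \cite[Proposition~3.1]{BWWX}. For $\mu>0$, an operator $T$ is $\mu$-cocoercive exactly when $2\mu T-\Id$ is nonexpansive.
\end{proof}

\begin{example}[norms]\label{ex:norm}
Suppose that $f$ is an equivalent norm on $X$ and that $G$ is monotone. Then $f$ is a multiple of $\|\cdot\|$.
\end{example}
\begin{proof}
For a unit vector $n$, the number $1/\lambda(\scal{n}{\cdot})$ is the dual norm of $n$. By Theorem~\ref{t:main}\ref{m3} with $\mu=0$, it is a locally convex function of arc length on each great circle. Being periodic, it is constant.
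\end{proof}

\section{The decreasing property}\label{s:decr}

On the real line one always has $f(Gx)\le f(x)$, while in the plane this can fail \cite[Corollary~9.3 and Example~9.4]{BWWX}. The next result shows that monotonicity suffices. For $\mu>0$ it gives linear convergence of the values along Polyak's iteration, at a rate that does not depend on $f$.

\begin{proposition}
Suppose that $G$ is $\mu$-cocoercive. Set $c_\mu=\mu^{\mu/(1-\mu)}$, with the limiting values at the endpoints, so that $c_0=1$, $c_{1/2}=1/2$ and $c_1=1/e$. Then
\begin{equation}
(\forall x\in X)\quad f(Gx)\le c_\mu f(x),
\end{equation}
and the constant $c_\mu$ is best possible.
\end{proposition}
\begin{proof}
Let $x\notin C$. For $\mu=0$, use Lemma~\ref{l:mono}\ref{l:mono1}. Let $\mu>0$, and for $0\le t<1$ set $v=x-Gx$, $x_t=x-tv$ and $v_t=x_t-Gx_t$. Then $f(x_t)\ge(1-t)f(x)>0$. By \eqref{e:coco}, $v_t$ lies in the ball with diameter $[(1-t)v,(1-t+t/\mu)v]$, and hence in the ball with diameter $[0,(1-t+t/\mu)v]$. Since $f$ is differentiable outside $C$,
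\[
\frac{d}{dt}\ln f(x_t)=-\frac{\scal{v_t}{v}}{\|v_t\|^2}\le-\frac1{1-t+t/\mu}.
\]
Integration over $[0,1[$ gives the inequality.

For sharpness, let $X=\RR$ and $0<\mu<1$. Set $f(x)=x^+$ for $x\le1$ and
\[
f(x)=\big(1-(1-\mu)(x-1)/\mu\big)^{-\mu/(1-\mu)}\quad\text{for $1\le x\le1+\mu$},
\]
and continue $f$ by its tangent line. For $\mu=1$, use $e^{x-1}$ as the middle piece. Then $G$ is continuous and piecewise affine, with successive slopes $1,0,1/\mu,0$, so it is $\mu$-cocoercive. Moreover, $G(1+\mu)=1$ and $f(1)=c_\mu f(1+\mu)$. Letting $\mu\downarrow0$ shows that $c_0$ is sharp too.
\end{proof}

\section{The subgradient projector of $x\mapsto\sum_i|x_i|^p$}\label{s:lp}

We finish by solving the problem in \cite[Remark~10.2]{BWWX}. For $N\ge2$, let $p_N>2$ be the unique solution of
\begin{equation}\label{e:pN}
(N-1)(p-2)=4^{(p-1)/(p-2)} .
\end{equation}
It exists because, on $]2,+\infty[$, the left side increases from $0$ to $+\infty$ and the right side decreases from $+\infty$. Numerically, $p_2\approx7.217$.

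\begin{theorem}
Suppose that $X=\RR^N$ with $N\ge2$, and that $f(x)=\sum_i|x_i|^p$ with $p\ge1$. Then the following hold:
\begin{enumerate}
\item\label{lp1} $G$ is firmly nonexpansive $\Leftrightarrow$ $2\le p\le p_N$.
\item\label{lp2} If $N=2$, then $G$ is monotone $\Leftrightarrow$ $\Id-G$ is nonexpansive $\Leftrightarrow$ $p\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $p=1$, then $G$ is not monotone by Example~\ref{ex:norm}. If $1<p<2$, then its restriction to a coordinate plane is not monotone by \cite[Proposition~10.1]{BWWX}. If $p=2$, then $G=\tfrac12\Id$. Assume that $p>2$, so that Corollary~\ref{c:smooth} applies. By symmetry and homogeneity, it is enough to consider points with $x_1=1$ and all $x_i\in[0,1]$.

\ref{lp1}: The largest eigenvalue of $\nabla^2f(x)$ is $p(p-1)$. Hence $f\nabla^2f\preceq\|\nabla f\|^2\Id$ at $x$ if and only if
\[
\sum_{i=2}^N\big((p-1)x_i^p-p\,x_i^{2p-2}\big)\le1 .
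\]
Each summand is largest when $x_i^{p-2}=1/2$, where it equals $(p-2)4^{-(p-1)/(p-2)}$. Compare with \eqref{e:pN}.

\ref{lp2}: Set $a=x_2^{p-2}$ and $b=x_2^p$, which lie in $[0,1]$. Then $\nabla f(x)=p(1,\sqrt{ab})$ and $f(x)\nabla^2f(x)\preceq p^2(1+b)\operatorname{diag}(1,a)$. Therefore, at $x$,
\[
\frac{\|\nabla f\|^2\Id+\nabla f\otimes\nabla f-f\nabla^2f}{p^2}\succeq(1-a)(1-b)\Id+\begin{pmatrix}a&\sqrt{ab}\\ \sqrt{ab}&b\end{pmatrix}\succeq0 .
\]
So $G$ is $\tfrac12$-cocoercive. Thus $\Id-G$ is nonexpansive and $G$ is monotone.
\end{proof}

\begin{remark}
Since $6<p_2<8$, this recovers the computer-assisted findings of \cite{BWWX} for $p\in\{2,4,\dots,12\}$. It also proves the pattern suggested there for all even $p\ge8$.
\end{remark}

\end{document}
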